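# Convergence rates for empirical barycenters in metric spaces: a proof by a single union bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the deviation bound of Ahidar-Coutrix, Le Gouic and Paris for empirical barycenters. The assumptions are theirs: a measure with bounded support, a bounded set of candidate points, a variance inequality, and a polynomial bound on the metric entropy of balls around the target. The only result we import is Hoeffding's inequality for a single average. Chaining and localization are carried out together, in one union bound over pairs of points. We recover their rates for all values of the exponents, and one term of their bound turns out to be unnecessary. The same argument proves their second theorem, in which only the entropy of the whole candidate set is controlled.

## 1 Introduction

Let $(S,d)$ be a metric space and $P$ a Borel probability measure on $S$ with bounded support. Fix a bounded set $B\subset S$ of candidate points. A barycenter of $P$ relative to $B$ is a point

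$$\bar b\in\arg\min_{b\in B}\int_S d(x,b)^2\,dP(x).$$

Given independent random variables $X_1,\dots,X_n$ with law $P$ and empirical distribution $P_n$, it is estimated by an empirical barycenter

$$b_n\in\arg\min_{b\in B}\frac1n\sum_{i=1}^n d(X_i,b)^2.$$

The quality of a point $b\in B$ is measured by its excess risk

$$\mathcal E(b):=\int_S\big(d(x,b)^2-d(x,\bar b)^2\big)\,dP(x).$$

Ahidar-Coutrix, Le Gouic and Paris (2018, Theorem 1) bounded $\mathcal E(b_n)$ with exponentially high probability under two assumptions. One is a variance inequality, of the kind known in spaces of nonpositive curvature (Sturm, 2003). The other limits the metric entropy of balls around $\bar b$. Their proof combines five tools: Bousquet's (2002) form of Talagrand's inequality, symmetrization, the contraction principle, a truncated Dudley integral, and a fixed point lemma of Koltchinskii (2011). The revised version of their paper (2020) changes the hypotheses and keeps the same general strategy.

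Related results follow two lines. Petersen and Müller (2019) and Schötz (2019) use symmetrization, chaining and peeling. They obtain rates in probability, with polynomial tails in the work of Schötz, which also covers unbounded spaces. Le Gouic et al. (2023), Brunel and Serres (2024) and Escande (2024) avoid entropy altogether, but they need curvature or stability conditions that are not assumed here.

The shortest route to the theorem that we know of is the classical one for M-estimators (van der Vaart and Wellner, 1996, Section 3.2; van de Geer, 2000). One first bounds the tail of a local supremum by the deviation form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). One then applies this bound on dyadic shells and sums the resulting tails. Zekhnini, Escande and Iutzeler (2026) use chaining and peeling in this spirit for parameters in $\mathbb R^p$. In the present setting the entropy integral may diverge, so Dudley's inequality must also be truncated, as in Balázs, György and Szepesvári (2016).

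Our contribution is to replace these successive stages by one application of Hoeffding's inequality and one union bound. It rests on the following observation. Consider the equally spaced sublevel sets $\{\mathcal E\le j\delta\}$, $j\ge1$. By the variance inequality, the $j$-th set lies in a ball whose radius is $\sqrt j$ times that for $j=1$. Multiplying the exponent in Hoeffding's inequality by $j$ makes the failure probabilities summable over $j$, and costs a second factor $\sqrt j$. Every deviation on the $j$-th set is then bounded by $j$ times a number that does not depend on $j$, which matches the growth of the excess risk. The proof therefore needs no maximal inequality, no concentration of suprema and no fixed point lemma. Its whole probabilistic content is Proposition 6, and Theorem 1 follows by summing a geometric progression.

The underlying ideas are classical. Telescoping along nets is the chaining of Kolmogorov and Dudley (1967), and working level by level is the slicing device described by van de Geer (2000). A confidence exponent proportional to the level already appears in Koltchinskii's lemma. We claim only the arrangement that merges these ideas into one step.

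Section 2 states the results, and Section 3 proves them.

## 2 Convergence results

As in the original paper, $\bar b$ and $b_n$ are assumed to exist and $P$ is understood to be carried by its support, which is automatic when $S$ is separable. We write

$$\rho:=\operatorname{diam}(B),\qquad R:=\sup\{d(b,x):b\in B,\ x\in\operatorname{supp}(P)\}.$$

The closed ball of center $x$ and radius $s$ is denoted $B(x,s)$. For $U\subset S$, the covering number $N(U,d,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$, centered in $S$, that cover $U$.

**Assump. (A1):** For some $K>0$ and $\beta\in(0,1]$, every $b\in B$ satisfies

$$d(b,\bar b)^2\le K\,\mathcal E(b)^\beta.$$

**Assump. (A2):** For some $C,D>0$ and all $0<\varepsilon\le s\le\rho$,

$$\log N\big(B\cap B(\bar b,s),d,\varepsilon\big)\le\Big(\frac{Cs}{\varepsilon}\Big)^D.$$

**Theorem 1.** *Let $B$ and the support of $P$ be bounded, and assume (A1) and (A2). For every $n\ge1$ and $t>0$, with probability at least $1-2e^{-t}$,*

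$$\mathcal E(b_n)\le A\cdot\max\Big\{\theta_n,\Big(\frac tn\Big)^{\frac1{2-\beta}}\Big\},\qquad
\theta_n=\begin{cases}n^{-\frac1{2-\beta}}&\text{if }D<2,\\[2pt](\log n)^{\frac2{2-\beta}}\,n^{-\frac1{2-\beta}}&\text{if }D=2,\\[2pt] n^{-\frac2{D(2-\beta)}}&\text{if }D>2.\end{cases}$$

*One may take*

$$A=\Big[4R\sqrt K\,\big(11+3c_D(2C)^{D/2}\big)\Big]^{\frac2{2-\beta}},$$

*where $c_2=1$ and $c_D=|1-2^{1-D/2}|^{-1}$ for $D\ne2$.*

This implies Theorem 1 of Ahidar-Coutrix et al. (2018), in which the maximum contains a third term $t/n$. The case $\beta=1$ reads as follows.

**Corollary 2.** *Under the hypotheses of Theorem 1 with $\beta=1$, we have $\mathcal E(b_n)\le A\max\{\theta_n,t/n\}$ with probability at least $1-2e^{-t}$. Here $\theta_n$ equals $1/n$, $(\log n)^2/n$ or $n^{-2/D}$ according as $D<2$, $D=2$ or $D>2$.*

**Remark 3.** By (A1), a bound $\mathcal E(b_n)\le\delta$ also gives $d(b_n,\bar b)^2\le K\delta^\beta$.

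The next assumption is weaker than (A2), since it concerns only the whole set $B$.

**Assump. (A3):** For some $C,D>0$ and all $0<\varepsilon\le\rho$,

$$\log N(B,d,\varepsilon)\le\Big(\frac{C\rho}{\varepsilon}\Big)^D.$$

**Theorem 4.** *Let $B$ and the support of $P$ be bounded, and assume (A1) and (A3). For every $n\ge1$ and $t>0$, with probability at least $1-2e^{-t}$,*

$$\mathcal E(b_n)\le A^*\cdot\max\Big\{\vartheta_n,\Big(\frac tn\Big)^{\frac1{2-\beta}}\Big\},\qquad
\vartheta_n=\begin{cases}n^{-\frac2{4-(2-D)\beta}}&\text{if }D<2,\\[2pt](\log n)/\sqrt n&\text{if }D=2,\\[2pt] n^{-1/D}&\text{if }D>2,\end{cases}$$

*where $A^*$ depends only on $K,\beta,C,D,\rho$ and $R$.*

Several exponents are misprinted in the copy of the 2018 paper available to us. The exponents in Theorem 1 are those produced by the proof in Section 5.1 of that paper. The exponents in Theorem 4 agree with Theorem 2.5 of the revised version, taken with $\alpha=1$.

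## 3 Proofs

### 3.1 Proof of Theorem 1

We use one outside result.

**Lemma 5** (Hoeffding, 1963)**.** *Let $Y_1,\dots,Y_n$ be independent and identically distributed with values in $[-a,a]$. For every $u>0$,*

$$\mathbb P\Big(\mathbb EY_1-\frac1n\sum_{i=1}^nY_i>a\sqrt{2u/n}\Big)\le e^{-u}.$$

There is nothing to prove if $B$ is a single point, so suppose $\rho,R>0$ and put $L:=2R$. For $b\in B$, define

$$f_b:=d(\cdot,b)^2-d(\cdot,\bar b)^2,\qquad Z(b):=(P-P_n)f_b.$$

Then $Z(\bar b)=0$. Since $P_nf_{b_n}\le0$, we also have

$$\mathcal E(b_n)\le Z(b_n).\tag{3.1}$$

Factoring the difference of squares gives $|f_b-f_{b'}|\le L\,d(b,b')$ on the support of $P$. We discard the null event on which some $X_i$ falls outside this support. For $b,b'\in B$ with $d(b,b')\le\varepsilon$, we then have

$$Z(b)-Z(b')\le2L\varepsilon,\tag{3.2}$$

and Lemma 5 gives

$$\mathbb P\big(Z(b)-Z(b')>L\varepsilon\sqrt{2u/n}\big)\le e^{-u}.\tag{3.3}$$

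**Proposition 6.** *Let $B$ and the support of $P$ be bounded, and assume (A1). Fix $t,\delta>0$ and an integer $m\ge0$, and put $r:=\sqrt{K\delta^\beta}$. Let $h_1,\dots,h_m\ge0$ satisfy*

$$\log N\big(B\cap B(\bar b,s),d,2^{-k-1}s\big)\le h_k\qquad\text{for all }s\ge r,\ 1\le k\le m,\tag{3.4}$$

*and set*

$$\eta:=2^{1-m}+\sum_{k=1}^m2^{1-k}\sqrt{\frac{2(t+k+h_k)}n}.$$

*If $2Lr\eta\le\delta$, then $\mathcal E(b_n)\le\delta$ with probability at least $1-e^{-t}$.*

*Proof.* **Nets.** For each integer $j\ge1$, let $B_j:=\{b\in B:\mathcal E(b)\le j\delta\}$. By (A1) and $j^\beta\le j$, we have $B_j\subset B(\bar b,r\sqrt j)$.

Put $T_{j,0}:=\{\bar b\}$. For $1\le k\le m$, let $T_{j,k}$ be a largest subset of $B_j$ whose points are at mutual distances greater than $2^{-k}r\sqrt j$. A ball of half this radius contains at most one of these points, so $|T_{j,k}|\le e^{h_k}$ by (3.4). By maximality, every point of $B_j$ lies within $2^{-k}r\sqrt j$ of a point of $T_{j,k}$, and this holds for $k=0$ too. Each $z\in T_{j,k}$ with $k\ge1$ can therefore be given a parent $z'\in T_{j,k-1}$ with $d(z,z')\le2^{1-k}r\sqrt j$. None of these choices depends on the sample.

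**Union bound.** Apply (3.3) to the pair $z,z'$ with $\varepsilon=2^{1-k}r\sqrt j$ and $u=j(t+k+h_k)$. The two factors $\sqrt j$ multiply, and the inequality

$$Z(z)-Z(z')\le jLr\cdot2^{1-k}\sqrt{\frac{2(t+k+h_k)}n}\tag{3.5}$$

fails with probability at most $e^{-u}\le e^{-t-jk-h_k}$. Hence (3.5) holds for all $j$, $k$ and $z\in T_{j,k}$ outside an event of probability at most

$$e^{-t}\sum_{j,k\ge1}e^{-jk}\le e^{-t}\sum_{j,k\ge1}e^{1-j-k}=\frac{e}{(e-1)^2}\,e^{-t}<e^{-t}.$$

**Conclusion.** Suppose that all the inequalities (3.5) hold. Given $b\in B_j$, choose $z\in T_{j,m}$ within $2^{-m}r\sqrt j$ of $b$. By (3.2), $Z(b)-Z(z)\le jLr\cdot2^{1-m}$. Follow the parents from $z$ to $\bar b$ and add up (3.5). This gives

$$Z(b)\le jLr\eta\le j\delta/2\qquad\text{for all }j\ge1\text{ and }b\in B_j.$$

If $\mathcal E(b_n)>\delta$, take $j=\lceil\mathcal E(b_n)/\delta\rceil\ge2$. Then $b_n\in B_j$, and (3.1) yields

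$$(j-1)\delta<\mathcal E(b_n)\le Z(b_n)\le j\delta/2,$$

which is impossible for $j\ge2$. $\square$

**Remark 7.** The event used above is defined by countably many inequalities, and the conclusion holds on it for all empirical barycenters at once. No measurability of a supremum, or of $b_n$, is needed.

*Proof of Theorem 1.* We may suppose $t>\log2$, since the claim is otherwise empty. By concavity and $\sum_{k\ge1}k2^{-k}=2$, we have $\sum_{k\ge1}2^{-k}\sqrt{t+k}\le\sqrt{t+2}\le2\sqrt t$. Therefore, for any choice of $m$ and the $h_k$,

$$\eta\le2^{1-m}+6\sqrt{\frac tn}+\frac3{\sqrt n}\sum_{k=1}^m2^{-k}\sqrt{h_k}.\tag{3.6}$$

Condition (3.4) holds for all $s>0$ with $h_k=(2^{k+1}C)^D$. Indeed, one ball suffices if $2^{-k-1}s\ge\rho$, and otherwise (A2) applies with radius $\min\{s,\rho\}$. For this choice,

$$2^{-k}\sqrt{h_k}=(2C)^{D/2}q^k,\qquad q:=2^{D/2-1}.$$

Take $m:=\lfloor(\log_2n)/\max\{2,D\}\rfloor$. Then

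$$\sum_{k=1}^mq^k\le\begin{cases}c_D&\text{if }D<2,\\ \log n&\text{if }D=2,\\ c_Dq^m\le c_D\,n^{\frac12-\frac1D}&\text{if }D>2.\end{cases}$$

Write $M:=\max\{\theta_n^{1-\beta/2},\sqrt{t/n}\}$. In all three cases, the last display gives $n^{-1/2}\sum_{k=1}^mq^k\le c_DM$. Moreover $2^{1-m}\le4n^{-1/\max\{2,D\}}\le5M$, where $t>\log2$ is used when $D=2$. By (3.6),

$$\eta\le\big(11+3c_D(2C)^{D/2}\big)M.$$

The number $\eta$ does not depend on $\delta$, so we may choose $\delta:=(2L\sqrt K\,\eta)^{2/(2-\beta)}$. Then $2Lr\eta=\delta$ and $\delta\le AM^{2/(2-\beta)}$, and Proposition 6 gives the theorem. $\square$

### 3.2 Proof of Theorem 4

Suppose again that $t>\log2$. Put $\Delta:=\max\{\vartheta_n,(t/n)^{1/(2-\beta)}\}$ and $\delta:=A^*\Delta$, with $A^*\ge1$ to be chosen. Below, $c$ denotes constants that depend only on $K,\beta,C,D,\rho$ and $R$, and not on $A^*$. Since $\mathcal E\le L\rho$ on $B$, we may assume $\delta\le L\rho$, so that $r\le c$.

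By (A3), condition (3.4) holds with $h_k=(2^{k+1}C\rho/r)^D$, a single ball being enough at radii above $\rho$. Let $m\ge0$ be the least integer such that $2^{-m}r\le n^{-1/D}$. Then (3.6) gives

$$r\eta\le2n^{-1/D}+6r\sqrt{\frac tn}+\frac c{\sqrt n}\sum_{k=1}^m(2^{-k}r)^{1-D/2}.\tag{3.7}$$

The middle term is controlled by

$$r\sqrt{t/n}\le\sqrt K\,\delta^{\beta/2}(\delta/A^*)^{1-\beta/2}\le c\,\delta/\sqrt{A^*}.$$

The other two terms are also at most $c\,\delta/\sqrt{A^*}$, as we now check.

- If $D<2$, let $\gamma:=1-(2-D)\beta/4$, so that $\vartheta_n=n^{-1/(2\gamma)}$. Since $2\gamma\ge1+D/2\ge D$, we have $n^{-1/D}\le\Delta$. The sum in (3.7) is at most $cr^{1-D/2}=c\,\delta^{1-\gamma}$. Finally, $n^{-1/2}\le(\delta/A^*)^\gamma$ and $\gamma\ge1/2$.
- If $D=2$, the sum equals $m\le c(1+\log n)$, and $(1+\log n)/\sqrt n\le3\Delta$. For $n=1$, the last inequality follows from $t>\log2$.
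- If $D>2$, either the sum is empty or $2^{-m}r>n^{-1/D}/2$. In both cases the sum is at most $cn^{1/2-1/D}$, so the first and last terms of (3.7) are at most $cn^{-1/D}\le c\Delta$.

Thus $2Lr\eta\le c\,\delta/\sqrt{A^*}$. With $A^*:=\max\{1,c^2\}$, Proposition 6 applies and completes the proof. $\square$
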